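# When does Wasserstein robustness improve mean-absolute deviation portfolios? A square-root dimension threshold for normal variance mixture returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Wasserstein distributionally robust mean-absolute deviation (DR-MAD) model often beats the classic MAD model in backtests, although the norm penalty that normally explains such gains is constant on long-only portfolios. We determine when a gain occurs for $N$ independent returns from a normal variance mixture, under mild moment conditions and without a return target. The covariance matrix and the convex long-only feasible set are arbitrary. If the effective dimension $d$ of the problem is $o(N)$, we reduce both models to one Gaussian benchmark with explicit noise levels. For $d\ll\sqrt N$, every fixed radius, measured in units of the optimal risk, raises the noise level. For $d\gg\sqrt N$, every small fixed radius lowers it. At $d\asymp\sqrt N$ the level is random, and we find its law. When the estimation error does not vanish, a Gaussian width condition ensures that a small radius is asymptotically never worse, and it is strictly better under a regularity condition. For a growing number $m$ of independent Gaussian assets with equal variance, the same radius raises the excess risk by 15% if $m\ll\sqrt N$ and lowers it by 21% if $\sqrt N\ll m\ll N$.

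**Keywords** Wasserstein distributionally robust optimization · MAD portfolio model · Out-of-sample performance · Phase transition

**Mathematics Subject Classification** 90C15 · 90C17 · 91G10

## 1 Introduction

The mean-absolute deviation (MAD) model of Konno and Yamazaki [10] selects a portfolio by linear programming. It minimizes risk on a finite sample, so its solution is exposed to estimation error. Chen, Wu, Li, Ding and Chen [5] addressed this by distributionally robust optimization (DRO). Their DR-MAD model minimizes the worst MAD over a Wasserstein ball. They reduced it to two linear programs (LPs) and found that it outperformed classic MAD in most of their experiments. They gave no theorem on when the robust portfolio has the smaller true risk.

The two usual arguments for Wasserstein DRO do not settle this question. Coverage guarantees [14] bound the true risk of the robust portfolio but do not compare it with another portfolio. Regularization results [19, 20] identify robustness with a dual norm penalty. In [5] the dual norm is $\|x\|_1$, which equals one for every long-only portfolio.

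Any gain must therefore come from the feature that makes DR-MAD non-convex: the adversary can move the mean from which deviations are measured. The robust objective is the larger of two absolute deviations, one centered above the sample mean and one below it. For symmetric returns the two branches agree in the population and differ by order $N^{-1/2}$ in the sample. Optimization over $d$ effective dimensions can overfit either branch by order $d/N$.

These two orders decide the comparison. If $d\ll\sqrt N$, sampling noise selects one branch, and the information in the other is lost. If $d\gg\sqrt N$, the branches are balanced and both are used. We prove that this change reverses the ranking of the two models.

### 1.1 Related literature

#### 1.1.1 Estimation error in portfolio selection

The estimation error of MAD portfolios has been studied by simulation [9] and by the replica method [6]. The closest rigorous work is by Zhou and Yuan [21]. For normal variance mixtures and a fixed number of assets, they show that spectral risk criteria share an optimal portfolio but estimate it with different efficiencies.

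The average of the two DR-MAD branches is, up to a constant, the insensitive loss of support vector regression. That a positive tube width can improve on absolute loss goes back to Smola et al. [16], and high-dimensional formulas appear in [15]. DR-MAD takes the maximum of the branches, and our question is when it inherits that advantage. Our use of a Gaussian projection benchmark follows work on constrained least squares [4, 8].

#### 1.1.2 Out-of-sample performance of DRO

For smooth problems in fixed dimension, Lam [11] shows that a vanishing radius cannot improve on sample average approximation at first order. Small gains are analyzed in [1, 7]. Lam and Wang [12] obtain first-order gains in fixed dimension from perturbations of constant size and correct side information. Our distributional assumption plays the role of such information.

Meitz and Shapiro [13] give fixed-dimensional asymptotics for minimax estimators. Aolaritei, Shafiee and Dörfler [2] analyze Wasserstein regression in proportional dimension, where robustness acts as a regularizer. To our knowledge, a dimension threshold at which the first-order effect of robustness changes sign has not been established before.

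### 1.2 Contributions and overview

We assume independent returns from a normal variance mixture and make three contributions.

(i) For arbitrary covariance and convex long-only constraints with effective dimension $o(N)$, we find the out-of-sample behavior of DR-MAD below, at and above the threshold $\sqrt N$ (Theorem 1). The optimum may lie on the boundary, and the assets may far outnumber the observations.

(ii) When the estimation error does not vanish, we find the limiting risks under a Gaussian width condition. One interval of radii, common to all markets with the same width bound and mixing law, is never worse than classic MAD. It is strictly better under a regularity condition (Theorem 2).

(iii) The first two results concern the model without a return target. For a bounded Sharpe ratio, we show that the target used in [5] preserves the threshold if its margin exceeds the radius. A smaller positive margin removes the gain (Proposition 3).

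All comparisons are asymptotic and are made with classic MAD. We do not claim optimality among all estimators, or an explanation of the particular backtests in [5].

Section 2 formulates the models, Sect. 3 states the results, Sect. 4 evaluates them in two markets, and Sect. 5 concludes. Proofs are in the Appendix.

**Notation 1** The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. For a random variable, $\|X\|_2=(\mathbb EX^2)^{1/2}$. The variable $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$. We write $y_+=\max(y,0)$, and $[y]_a$ is the projection of $y$ onto $[-a,a]$. Limits are taken as $N\to\infty$.

## 2 Model formulation

### 2.1 Classic MAD and DR-MAD

Let $\hat\xi_1,\dots,\hat\xi_N\in\mathbb R^m$ be observed returns with mean $\hat\mu$ and empirical distribution $\mathbb P_N$. Let $\mathcal X$ be a nonempty closed convex subset of $\{x\ge0: e^Tx=1\}$. Denote by $\mathbb B_\varepsilon(\mathbb P_N)$ the type-1 Wasserstein ball on $\mathbb R^m$ for the infinity norm. We study

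$$
\min_{x\in\mathcal X}\ \sup_{\mathbb P\in\mathbb B_\varepsilon(\mathbb P_N)}\mathbb E_{\mathbb P}\big|\xi^Tx-\mathbb E_{\mathbb P}\xi^Tx\big|. \tag{1}
$$

By the first case of [5, Theorem 1], the inner supremum equals

$$
\varepsilon+\max_{\pm}\frac1N\sum_{i=1}^N\big|(\hat\xi_i-\hat\mu)^Tx\mp\varepsilon\big|. \tag{2}
$$

Let $\hat x_\varepsilon$ be any measurable minimizer. Then $\hat x_0$ is a classic MAD portfolio.

**Assumption 1** The returns are $\hat\xi_i=\mu+S_i\Sigma^{1/2}z_i$. Here $\Sigma\succ0$, $z_i\sim\mathcal N(0,I_m)$, the $S_i$ are copies of a variable $S>0$, and all $S_i,z_i$ are independent. The law of $S$ is fixed, with $\mathbb ES^3+\mathbb ES^{-2}<\infty$. The quantities $m,\mu,\Sigma,\mathcal X$ may depend arbitrarily on $N$.

This includes Gaussian returns and multivariate Student returns with more than three degrees of freedom.

Put $Y=SZ$, with $Z$ independent of $S$. The true risk is $\mathrm{MAD}(x)=\sqrt{x^T\Sigma x}\,\mathbb E|Y|$. Let $x^*$ minimize it over $\mathcal X$, and set $\sigma_*=\sqrt{x^{*T}\Sigma x^*}$. We use the coordinates

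$$
w=\Sigma^{1/2}x/\sigma_*,\qquad K=\Sigma^{1/2}\mathcal X/\sigma_*,\qquad u=w-w^*,
$$

where $w^*$ corresponds to $x^*$. The out-of-sample loss is

$$
L(w)=\frac12\left(\frac{\mathrm{MAD}(x)^2}{\mathrm{MAD}(x^*)^2}-1\right)=\frac{\|w\|^2-1}{2}.
$$

To first order this is the relative excess MAD. We write $L_\varepsilon$ for the loss of $\hat x_\varepsilon$.

### 2.2 Gaussian benchmark and effective dimension

For $\zeta\in\mathbb R^m$, define

$$
V(\zeta)=\max_{w\in K}\{\zeta^Tu-L(w)\},\qquad R(\zeta)=L(\Pi_K\zeta),
$$

where the maximizer $\Pi_K\zeta$ is the projection of $\zeta$ onto $K$. For $g\sim\mathcal N(0,I_m)$ and $t>0$, let

$$
R_N(t)=R(tg/\sqrt N),\qquad v_N(t)=\mathbb EV(tg/\sqrt N),\qquad d_N(t)=2Nv_N(t)/t^2 .
$$

Thus $R_N(t)$ is the loss of an investor who minimizes the true loss perturbed by linear noise of level $t$. It is nondecreasing in $t$ by Lemma 1 below. The function $v_N$ is convex and nondecreasing, with $v_N(0)=0$.

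We call $d_N$ the *effective dimension*. Since $L(w)\ge\|u\|^2/2$, we always have $d_N(t)\le m-1$. Binding constraints can make it much smaller.

## 3 Out-of-sample comparison

The radius will be approximately $a\sigma_*$ for a fixed $a\ge0$. Define

$$
p=\Pr(|Y|\le a),\qquad h=\mathbb E\big[|Y|1_{|Y|>a}\big],
$$

$$
\psi_0=\operatorname{sgn}(Y)1_{|Y|>a},\qquad \psi_1=p-1_{|Y|\le a},\qquad s_j=\|S\psi_j\|_2,
$$

and the noise levels

$$
t(\lambda)=\frac{\sqrt{s_0^2+\lambda^2s_1^2}}{h},\qquad t_0=t(0),\qquad t_1=t(1),\qquad t_{\rm M}=\frac{\|S\|_2}{\mathbb E|Y|}.
$$

They depend only on $a$ and the law of $S$. At $a=0$ they all equal $t_{\rm M}$, which exceeds one.

**Proposition 1** *Under Assumption 1, $t_1>t_{\rm M}$ for every $a>0$, and $t_0<t_{\rm M}$ for all sufficiently small $a>0$.*

### 3.1 The threshold

**Assumption 2** The sequence $\Delta_N\to0$ satisfies $\Delta_N\ge v_N(5t_1)+1/N$. The radius, which may depend on the data, satisfies $\varepsilon/\sigma_*=a+O_P(\sqrt{\Delta_N})$.

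Such a sequence $\Delta_N$ exists exactly when $d_N(5t_1)=o(N)$. We put $\delta_N=\Delta_N^{11/10}$.

Write $y_i(w)=S_iz_i^Tw$, with sample mean $\bar y(w)$, and $Y_i=y_i(w^*)$. The two branches of (2) and their mixtures are

$$
F_{\pm1}(w)=\frac1N\sum_{i=1}^N\big|y_i(w)-\bar y(w)\mp\varepsilon/\sigma_*\big|,\qquad
F_\lambda=\frac{1+\lambda}2F_1+\frac{1-\lambda}2F_{-1}.
$$

DR-MAD minimizes $F=\max_{|\lambda|\le1}F_\lambda$. The sampling gap between the branches is described by

$$
B_N=\frac1{\sqrt N}\sum_{i=1}^N\big(pY_i-[Y_i]_a\big).
$$

For $a>0$, $B_N$ converges in law to $s_BZ$, where $s_B=\|pY-[Y]_a\|_2>0$.

**Proposition 2** *Let Assumptions 1 and 2 hold. On an enlarged probability space there are independent standard Gaussian vectors $g_0,g_1$, independent of $(S_i,Y_i)_{i\le N}$, with the following property. Put $\zeta_\lambda=(s_0g_0+\lambda s_1g_1)/(h\sqrt N)$. For every fixed $M$,*

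$$
F_\lambda(w)-F_\lambda(w^*)=h\{L(w)-\zeta_\lambda^Tu\}+O_P(\delta_N), \tag{3}
$$

*uniformly over $|\lambda|\le1$ and $w\in K$ with $L(w)\le M\Delta_N$. If $a>0$, then also*

$$
F_\lambda(w^*)=F_0(w^*)+\lambda N^{-1/2}(B_N+o_P(1)). \tag{4}
$$

**Definition 1** A sequence of portfolios $\hat w$ has *noise level* $\hat t$, possibly random, if the Gaussian vector in $R_N$ can be chosen so that, for every $\eta\in(0,1)$,

$$
R_N((1-\eta)\hat t)-O_P(\delta_N)\le L(\hat w)\le R_N((1+\eta)\hat t)+O_P(\delta_N).
$$

A smaller constant noise level thus gives a stochastically no larger loss, up to $O_P(\delta_N)$. In the markets of Sect. 4 this error is negligible and the comparison is strict.

**Theorem 1** *Let Assumptions 1 and 2 hold with $a>0$ and $\Delta_N=v_N(5t_1)+1/N$. Classic MAD has noise level $t_{\rm M}$. The noise level of DR-MAD is as follows.*

*(i) If $d_N(5t_1)/\sqrt N\to0$, and in particular if $m/\sqrt N\to0$, it is $t_1$. This exceeds $t_{\rm M}$ for every $a$.*

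*(ii) If $d_N(t_0)/\sqrt N\to\infty$, it is $t_0$. This is below $t_{\rm M}$ for all small $a$.*

*(iii) If $\sqrt N v_N(t)\to v(t)<\infty$ for every $t$, and $v(t_0)>0$, it is $t(\Lambda_N)$, where $\Lambda_N$ is the unique solution of*

$$
\max_{|\lambda|\le1}\{\lambda B_N-h\,v(t(\lambda))\}.
$$

**Remark 1** The scale $\sigma_*$ need not be known. By Lemma 2, the optimal value of classic MAD is $\sigma_*(\mathbb E|Y|+O_P(\sqrt{\Delta_N}))$. Any fixed multiple of this value therefore has the form required in Assumption 2.

**Remark 2** Lemmas 1 and 2 show that minimizing $F_0$ gives level $t_0$ on both sides of the threshold. Replacing the maximum in (2) by an average thus removes the loss in case (i).

**Remark 3** Case (ii) tolerates some skewness or other misspecification. Suppose the true law is within Wasserstein distance $\gamma_N\sigma_*$ of a law in Assumption 1, where $N^{-1/2}\le\gamma_N=O(\Delta_N)$. Coupling the samples changes every $F_\lambda$ by $O_P(\gamma_N)$, uniformly on $K$. True MADs change by at most $2\gamma_N\sigma_*$. By (12) and Lemmas 1 and 2, the levels $t_0$ and $t_{\rm M}$ persist with an additional error $O_P(\gamma_N)$.

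### 3.2 Non-vanishing estimation error

When the effective dimension is of order $N$, the relevant quantity is the Gaussian width

$$
\omega_N(r)=N^{-1/2}\,\mathbb E\max\{g^Tw: w\in K,\ \|w\|\le r\},\qquad r\ge1 .
$$

It is nonnegative, concave and nondecreasing.

**Theorem 2** *Let Assumption 1 hold. Suppose that $\omega_N(r)\le\kappa r$ for all $r\ge1$, with a fixed $\kappa\in(0,1)$, and that $\omega_N(r)\to\omega(r)$ for every $r>1$. Set $\omega(1)=\omega(1+)$. There is $a_0>0$, depending only on $\kappa$ and the law of $S$, such that the following holds.*

*If $\varepsilon/\sigma_*\to a\in[0,a_0]$ in probability, then $\mathrm{MAD}(\hat x_\varepsilon)/\mathrm{MAD}(x^*)$ converges in probability to the unique minimizer $r_a$ over $r\ge1$ of*

$$
J_a(r)=\min\big\{\mathbb E(S|rZ-T|-a)_+ : T=T(S,Z),\ \|T\|_2\le\omega(r)\big\}.
$$

*Moreover, $r_a\le r_0$. The inequality is strict for $a>0$ if $r_0>1$ and $\omega$ is differentiable at $r_0$.*

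The width bound holds for every $\Sigma$ and $\mathcal X$ when $m\le\kappa^2N$. Convergence of $\omega_N$ always holds along subsequences. Hence the width bound alone gives $\mathrm{MAD}(\hat x_\varepsilon)\le(1+o_P(1))\mathrm{MAD}(\hat x_0)$ for $a\le a_0$.

### 3.3 The return target

In [5], the supremum in (1) is restricted to distributions with $\mathbb E_{\mathbb P}\xi^Tx\ge\rho$, and $x$ is infeasible if there is none. Classic MAD imposes $\hat\mu^Tx\ge\rho$.

**Proposition 3** *Under the hypotheses of Theorem 1, suppose that $\mu^T\Sigma^{-1}\mu=O(1)$ and $(\mu^Tx^*-\rho)/\sigma_*\to\ell\in(0,\infty)$. With probability tending to one, the target does not affect classic MAD. If $\ell>a$, the same holds for DR-MAD. If $\ell<a$, DR-MAD with the target has noise level $t_1$ on both sides of the threshold.*

**Remark 4** For Gaussian returns, a binding target can be included. The centered sample is then independent of $\hat\mu$. Theorems 1 and 2 apply conditionally on $\hat\mu$, with their hypotheses and the loss referring to the set $\mathcal X\cap\{\hat\mu^Tx\ge\rho\}$, if it is nonempty. This compares classic MAD at target $\rho$ with the first LP of [5] at target $\rho-\varepsilon$.

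## 4 Examples

We consider uncorrelated assets, and assets driven by a common market factor.

**Corollary 1** *Let Assumption 1 hold, let $\mathcal X$ be the whole simplex, let $m\to\infty$, and take $\varepsilon=a\sigma_*$ with $a>0$.*

*(a) If $\Sigma=I$, $m=o(N)$ and $m/\sqrt N\to c\in[0,\infty]$, then $L_\varepsilon/L_0$ converges in law to*

$$
\frac{t(\Lambda)^2}{t_{\rm M}^2},\qquad \Lambda=\min\Big\{1,\frac{hs_B|Z|}{c\,s_1^2}\Big\},
$$

*where $\Lambda=1$ for $c=0$ and $\Lambda=0$ for $c=\infty$.*

*(b) If $\Sigma=I$ and $m/N\to\gamma\in(0,2)$, then for all small $a$ the ratio $L_\varepsilon/L_0$ converges in probability to a constant below one.*

*(c) If $\Sigma=I+ee^T$, the ratio converges in probability to $t_1^2/t_{\rm M}^2$ when $m\ll\sqrt N$. It converges to $t_0/t_{\rm M}$ when $\sqrt N\ll m\le N^C$ for a fixed $C$.*

Part (c) includes markets with far more assets than observations.

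For Gaussian returns, $t_{\rm M}^2=\pi/2$ and $t_0^2=\Phi(-a)/(2\phi(a)^2)$. The latter is smallest at $a\approx0.612$, which corresponds to a radius of about $0.77\,\mathrm{MAD}(x^*)$. Table 1 evaluates Corollary 1 at this value.

**Table 1** Limit of $L_\varepsilon/L_0$ for Gaussian returns and $a=0.612$ (rounded)

| Covariance | Number of assets | Limit |
|---|---|---|
| $I$ or $I+ee^T$ | $m\ll\sqrt N$ | $1.147$ |
| $I$ | $m\sim c\sqrt N$ | $0.786+0.361\min\{1,\,0.326Z^2/c^2\}$ |
| $I$ | $\sqrt N\ll m\ll N$ | $0.786$ |
| $I+ee^T$ | $\sqrt N\ll m\le N^C$ | $0.887$ |

In the second row, the limiting probability that DR-MAD has the smaller true risk is about $2\Phi(1.35c)-1$.

## 5 Conclusion

For normal variance mixture returns, Wasserstein robustness can improve MAD portfolios at first order without any norm penalty. The improvement requires the optimizer to balance two worst cases. This happens once the effective dimension exceeds $\sqrt N$, provided the return target does not exclude one of them. Below the threshold, the same robustness raises the noise level.

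Substantial skewness separates the two branches in the population, and outside elliptical models a fixed radius can change the optimal portfolio. These cases, and serially dependent returns, remain open.

## 6 Appendix

We use symmetrization, Rademacher contraction, the Gaussian Poincaré inequality and Slepian's lemma in their standard forms [3]. We abbreviate $\Delta=\Delta_N$ and $\delta=\delta_N$.

### 6.1 Appendix I: Proof of Proposition 1

Let $k=2\sqrt{\Phi(a/S)\Phi(-a/S)}$. This is the conditional standard deviation of $\operatorname{sgn}(Y-a)$ given $S$, and it increases with $S$. Since $\psi_0\psi_1$ is odd in $Y$ and $\psi_0+\psi_1=\operatorname{sgn}(Y-a)+p$,

$$
s_0^2+s_1^2=\mathbb E\big[S^2(\operatorname{sgn}(Y-a)+p)^2\big]\ge\mathbb E[S^2k^2].
$$

Comparing the Gaussian measure of $[-z,z]^2$ with that of its circumscribed disc gives $(2\Phi(z)-1)^2<1-\exp(-z^2)$ for $z>0$. Equivalently, $\exp(-z^2)<4\Phi(z)\Phi(-z)$. Hence

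$$
h=2\mathbb E[S\phi(a/S)]<\sqrt{2/\pi}\,\mathbb E[Sk].
$$

Under the probability measure with density $S/\mathbb ES$, Chebyshev's association inequality and Jensen's inequality give

$$
\mathbb E[S^2k^2]\ge\mathbb ES^2\,(\mathbb E[Sk]/\mathbb ES)^2 .
$$

Thus $t_1^2>\frac\pi2\mathbb ES^2/(\mathbb ES)^2=t_{\rm M}^2$.

As $a\downarrow0$, we have $s_0^2=\mathbb ES^2-a\sqrt{2/\pi}\,\mathbb ES+o(a)$, while $0\le\mathbb E|Y|-h\le ap=o(a)$. This proves the second claim. ∎

### 6.2 Appendix II: Proof of Proposition 2

Write $\mathbb E_N$ for the sample average, $\mathbb G=\mathbb E_N-\mathbb E$, and $K_M=\{w\in K:L(w)\le M\Delta\}$. A generic observation is $(S,z)$, with $Y=Sz^Tw^*$. Constants $C$ may depend on $M$, $a$ and the law of $S$.

**Step 1: linear forms.** Since $w^*$ is the point of least norm in $K$, we have $\alpha:=u^Tw^*\ge0$ and $L=\alpha+\|u\|^2/2$. On $K_M$, therefore, $\alpha\le M\Delta$ and $\|u\|^2\le2M\Delta$. Put $u^\perp=u-\alpha w^*$.

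Let $W=\sup_{K_M}|g^Tu|$. The definition of $V$ gives

$$
\pm g^Tu\le\sqrt N\{V(\pm g/\sqrt N)+M\Delta\}.
$$

As $v_N(1)\le\Delta$, we obtain $\mathbb EW\le C\sqrt N\Delta$. The Poincaré inequality gives $\operatorname{Var}W\le2M\Delta$, so $\mathbb EW^2\le CN\Delta^2$. The same bound holds with $u^\perp$ in place of $u$.

The component of $z_i$ orthogonal to $w^*$ is independent of $(S_i,Y_i)$. Let $\psi(S,Y)$ be bounded, and let the signs $\epsilon_i$ be constant or independent of the data. Conditioning gives

$$
\mathbb E\sup_{K_M}\Big|\frac1N\sum_i\epsilon_i\psi(S_i,Y_i)S_iz_i^Tu^\perp\Big|\le C\Delta\|S\psi\|_2 . \tag{5}
$$

**Step 2: large increments.** Put $\eta=\Delta^{1/5}$. We claim that

$$
\mathbb E\sup_{K_M}\mathbb E_N\big[S(|z^Tu|-\eta/2)_+\big]\le C\delta . \tag{6}
$$

Condition on the $S_i$, and let $\mathbf Z$ have rows $z_i^T$. Then

$$
\sum_iS_i(|z_i^Tu|-\eta/2)_+=\max_{|\nu_i|\le S_i}\{\nu^T\mathbf Zu-\tfrac\eta2\|\nu\|_1\}.
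$$

We use the comparison of Chevet and Gordon. Take independent standard Gaussian $Z'\in\mathbb R$, $g\in\mathbb R^m$ and $z'\in\mathbb R^N$. The processes

$$
\nu^T\mathbf Zu+Z'\|\nu\|\|u\|\qquad\text{and}\qquad\|\nu\|g^Tu+\|u\|\nu^Tz'
$$

have equal variances. Their covariances differ by

$$
(\|\nu\|\|\nu'\|-\nu^T\nu')(\|u\|\|u'\|-u^Tu')\ge0.
$$

By Slepian's lemma, which allows deterministic offsets, the second process has the larger expected supremum. Jensen's inequality removes the term in $Z'$. Consequently, $N$ times the left side of (6) is at most

$$
\mathbb E\max_{|\nu_i|\le S_i}\{W\|\nu\|-\tfrac\eta4\|\nu\|_1\}+N\,\mathbb ES\;\mathbb E\big(\sqrt{2M\Delta}\,|Z|-\eta/4\big)_+ .
$$

For $A>0$, splitting the coordinates at $S_i=A$ gives $\|\nu\|\le\sqrt{A\|\nu\|_1}+(\sum_iS_i^3/A)^{1/2}$. The maximum is thus at most $AW^2/\eta+W(\sum_iS_i^3/A)^{1/2}$. For the last term, use $(y-c)_+\le y^3/c^2$ for $y\ge0$ and $c>0$. The left side of (6) is therefore at most

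$$
C\big(A\Delta^2/\eta+\Delta A^{-1/2}+\Delta^{3/2}/\eta^2\big).
$$

Taking $A=\Delta^{-1/2}$ proves (6).

**Step 3: the remainder.** For $w\in K_M$ and $|b|\le M\sqrt\Delta$, put $q=Y-a$, $\tau=Sz^Tu-b$ and

$$
\operatorname{rem}=|q+\tau|-|q|-\tau\operatorname{sgn}q .
$$

As a function of $\tau$, this is 2-Lipschitz and vanishes at zero. It also satisfies $0\le\operatorname{rem}\le2(|\tau|-|q|)_+$.

Let $I=1_{|q|\le\eta S}$, so that $\mathbb E[I\mid S]\le\eta$. Write $\tau=\alpha Y+Sz^Tu^\perp-b$. Symmetrization, contraction and (5) give

$$
\mathbb E\sup_{w,b}|\mathbb G[I\operatorname{rem}]|\le C\big(\Delta N^{-1/2}+\Delta\sqrt\eta+\sqrt{\Delta\eta/N}\big)\le C\delta .
$$

On the complementary event,

$$
0\le(1-I)\operatorname{rem}\le2S(|z^Tu|-\eta/2)_++2(M\sqrt\Delta-\eta S/2)_+ .
$$

The last term has mean at most $C\Delta^{3/2}\eta^{-2}\mathbb ES^{-2}=O(\delta)$. Together with (6), this yields $\sup_{w,b}|\mathbb G\operatorname{rem}|=O_P(\delta)$.

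**Step 4: the expansion.** Let $G(r,b)=\mathbb E|rY-b|$. Its partial derivatives are

$$
\partial_rG=2\mathbb E[S\phi(b/(rS))],\qquad\partial_bG=\mathbb E[2\Phi(b/(rS))-1].
$$

They equal $h$ and $p$ at $(1,a)$. They are Lipschitz for $r\ge1$, because $\mathbb ES+\mathbb ES^{-1}<\infty$. By Step 3, uniformly in $w$ and $b$,

$$
\mathbb E_N|Sz^Tw-a-b|=G(\|w\|,a+b)+\mathbb G|q|+\mathbb G[\tau\operatorname{sgn}q]+O_P(\delta). \tag{7}
$$

The left side is $F_1(w)$ at $b=b(w):=\varepsilon/\sigma_*-a+\bar y(w)$. We have $b(w^*)=O_P(\sqrt\Delta)$ and, by (5),

$$
b(w)-b(w^*)=\alpha\mathbb E_NY+\mathbb E_N[Sz^Tu^\perp]=O_P(\Delta).
$$

Since $M$ is arbitrary, these random shifts may be inserted in (7).

Subtract (7) at $w^*$ from (7) at $w$, and use $\|w\|-1=L(w)+O(\Delta^2)$. The Taylor error of $G$ is $O_P(\Delta^{3/2})$. So are the terms $\alpha\mathbb E_NY$, $\alpha\mathbb G[Y\operatorname{sgn}q]$ and $(b(w)-b(w^*))\mathbb G\operatorname{sgn}q$. Also $\mathbb E[Sz^Tu^\perp\operatorname{sgn}q]=0$. The same argument applies to $F_{-1}$, with $-a,-p$ in place of $a,p$. We obtain

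$$
F_{\pm1}(w)-F_{\pm1}(w^*)=hL(w)+\mathbb E_N\big[(\psi_0\pm\psi_1)Sz^Tu^\perp\big]+O_P(\delta). \tag{8}
$$

Replace the component of each $z_i$ along $w^*$ by a fresh standard normal, and call the result $\tilde z_i$. This leaves $z_i^Tu^\perp$ unchanged. Given $(S_i,Y_i)_{i\le N}$, the matrix with the two columns

$$
-N^{-1/2}\sum_iS_i\psi_j(Y_i)\tilde z_i,\qquad j=0,1,
$$

has independent $\mathcal N(0,\hat\Gamma)$ rows, where $\hat\Gamma_{jk}=\mathbb E_N[S^2\psi_j\psi_k]$. It can therefore be written as $[g_0\ g_1]\hat\Gamma^{1/2}$, with $g_0,g_1$ as in the statement.

Let $\Gamma=\operatorname{diag}(s_0^2,s_1^2)$. Since $\mathbb ES^3<\infty$, the Marcinkiewicz–Zygmund law gives $\hat\Gamma-\Gamma=O_P(N^{-1/3})$. In operator norm,

$$
\|\hat\Gamma^{1/2}-\Gamma^{1/2}\|\le\|\hat\Gamma-\Gamma\|^{1/2}=O_P(\Delta^{1/6}).
$$

By Step 1, replacing $\hat\Gamma$ by $\Gamma$ in (8) costs $O_P(\Delta^{7/6})$. Replacing $u^\perp$ by $u$ then costs $O_P(\Delta^{3/2})$. This proves (3).

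**Step 5: the gap.** We have

$$
\tfrac12(F_1-F_{-1})(w^*)=-\mathbb E_N[Y-\mathbb E_NY]_{\varepsilon/\sigma_*}.
$$

The functions $[\,\cdot-b]_c$ are Lipschitz in $(b,c)$, so they form a Donsker class for bounded parameters [18, Example 19.7]. By symmetry, $\mathbb E[Y-b]_c=-b(p+o(1))$ as $(b,c)\to(0,a)$. Stochastic equicontinuity now gives (4). ∎

### 6.3 Appendix III: Proof of Theorem 1

**Lemma 1** *Let $\zeta,\zeta'\in\mathbb R^m$ satisfy $|V(c\zeta)-V(c\zeta')|\le\gamma$ for all $c\in[0,2]$. If $w\in K$ and $\zeta^Tu-L(w)\ge V(\zeta)-\gamma$, then for $0<\eta\le1/2$,*

$$
R\Big(\frac{\zeta'}{1+\eta}\Big)-\frac{4\gamma}\eta\le L(w)\le R\Big(\frac{\zeta'}{1-\eta}\Big)+\frac{4\gamma}\eta .
$$

*Proof* For $\beta=\pm\eta$, put

$$
V_\beta(\zeta)=(1+\beta)V\big(\zeta/(1+\beta)\big)=\max_K\{\zeta^Tu-(1+\beta)L\}.
$$

Evaluating this objective at $w$ gives

$$
V_\beta(\zeta')+\tfrac32\gamma\ge V_\beta(\zeta)\ge V(\zeta')-2\gamma-\beta L(w).
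$$

Evaluating the objective of $V(\zeta')$ at the maximizer for $V_\beta(\zeta')$ gives

$$
V(\zeta')\ge V_\beta(\zeta')+\beta R\big(\zeta'/(1+\beta)\big).
$$

Hence $\beta\{R(\zeta'/(1+\beta))-L(w)\}\le4\gamma$ for both signs of $\beta$. ∎

**Lemma 2** *Let Assumptions 1 and 2 hold, and let $\lambda\in[-1,1]$ be any random sequence. Then $V(\zeta_\lambda)=O_P(\Delta)$ and*

$$
\min_KF_\lambda=F_\lambda(w^*)-hV(\zeta_\lambda)+O_P(\delta). \tag{9}
$$

*If $w\in K$ satisfies $F_\lambda(w)\le\min_KF_\lambda+O_P(\gamma_N)$ with $\gamma_N=O(\Delta)$, then $L(w)=O_P(\Delta)$ and*

$$
\zeta_\lambda^Tu-L(w)\ge V(\zeta_\lambda)-O_P(\gamma_N+\delta).
$$

*Proof* Let $\bar V=V(2\zeta_1)+V(2\zeta_{-1})$. Then $\mathbb E\bar V\le2\Delta$, and convexity gives $V(\zeta_\lambda)\le V(2\zeta_\lambda)\le\bar V$. For every point of $K$,

$$
L-\zeta_\lambda^Tu\ge(L-\bar V)/2 .
$$

In particular, $R(\zeta_\lambda)\le\bar V$.

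With probability at least $1-4/M$ we have $\bar V\le M\Delta/2$. By (3), outside a further event of vanishing probability, $F_\lambda-F_\lambda(w^*)\ge hM\Delta/5$ on $\{L=M\Delta\}$. Convexity along segments from $w^*$ extends this bound to $\{L\ge M\Delta\}$. For large $M$, both $\Pi_K\zeta_\lambda$ and the approximate minimizers therefore lie in $K_M$ with probability arbitrarily close to one. Applying (3) on $K_M$ proves the claims. ∎

For classic MAD, apply both lemmas with $a=0$ and $\zeta=\zeta'=t_{\rm M}g_0/\sqrt N$. The same $\Delta$ is admissible because $t_{\rm M}<t_1$. This gives the level $t_{\rm M}$.

Now let $\hat w$ minimize $F$, and let $\hat\lambda$ maximize $\min_KF_\lambda$. By the minimax theorem, $(\hat w,\hat\lambda)$ is a saddle point. In particular, Lemma 2 applies to $\hat w$ with $\lambda=\hat\lambda$.

**Case (i).** Here $\sqrt N\Delta\to0$. By (3), (4) and Step 1 above,

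$$
\tfrac12\sqrt N\,(F_1-F_{-1})(\hat w)=B_N+o_P(1).
$$

The limit law of $B_N$ has no atom. Thus $\hat\lambda=\lambda_N$ with probability tending to one, where $\lambda_N\in\{-1,1\}$ is the sign of $B_N$. As $B_N$ is independent of $(g_0,g_1)$, we have $\zeta_{\lambda_N}=t_1g/\sqrt N$ with $g$ standard Gaussian. Lemmas 1 and 2 give the level $t_1$.

**A uniform estimate for cases (ii) and (iii).** In both cases $N^{-1/2}=O(\Delta)$. For $\alpha\in\mathbb R^2$, put

$$
U(\alpha)=V\big((\alpha_0g_0+\alpha_1g_1)/\sqrt N\big).
$$

Its mean is $v_N(\|\alpha\|)$. We have $\nabla V(\zeta)=\Pi_K\zeta-w^*$, so $\|\nabla V(\zeta)\|^2\le2R(\zeta)\le2V(2\zeta)$. The Poincaré inequality gives $\operatorname{Var}U(\alpha)\le C\Delta/N\le C\Delta^3$ on the disc $\|\alpha\|\le2t_1$.

The function $U$ is convex and nonnegative. On $[-3t_1,3t_1]^2$ it is bounded by the sum of its corner values, whose mean is at most $4\Delta$. Its Lipschitz constant on the disc therefore has mean $O(\Delta)$. Take a net of mesh $\Delta^{1/10}$ with $O(\Delta^{-1/5})$ points. Chebyshev's inequality yields

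$$
\sup_{\|\alpha\|\le2t_1}|U(\alpha)-v_N(\|\alpha\|)|=O_P(\Delta^{7/5}+\Delta^{11/10})=O_P(\delta). \tag{10}
$$

Apply Lemma 1 with $\zeta=\zeta_{\hat\lambda}$ and $\zeta'=t(\hat\lambda)g_0/\sqrt N$. It shows that $\hat w$ has noise level $t(\hat\lambda)$. By monotonicity of $R_N$, this level may be changed by $o_P(1)$. It remains to locate $\hat\lambda$.

By (4), (9) and (10), for every random $\lambda\in[-1,1]$,

$$
\hat\lambda B_N-h\sqrt Nv_N(t(\hat\lambda))\ge\lambda B_N-h\sqrt Nv_N(t(\lambda))-o_P(1)-O_P(\sqrt N\delta). \tag{11}
$$

The same three estimates and $v_N(t(\hat\lambda))\ge v_N(t_0)$ give

$$
F_0(\hat w)\le\min_KF=\min_KF_{\hat\lambda}\le\min_KF_0+O_P(N^{-1/2}+\delta). \tag{12}
$$

**Case (ii).** Along indices with $\delta\ge N^{-1/2}$, the claim follows from (12) and the two lemmas with $\lambda=0$. Along the other indices, (11) with $\lambda=0$ gives

$$
v_N(t(\hat\lambda))-v_N(t_0)=O_P(N^{-1/2}).
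$$

By convexity, the left side is at least $(t(\hat\lambda)/t_0-1)v_N(t_0)$. Since $\sqrt Nv_N(t_0)\to\infty$, we obtain $t(\hat\lambda)\to t_0$ in probability.

**Case (iii).** Here $\sqrt N\delta\to0$, and the convex functions $\sqrt Nv_N$ converge uniformly on $[t_0,t_1]$. Their limit is convex and strictly increasing there, because $v(0)=0<v(t_0)$. Since $t(\cdot)$ is strictly convex, so is $v(t(\cdot))$.

By (11), $\hat\lambda$ maximizes $\lambda B_N-hv(t(\lambda))$ up to $o_P(1)$. The modulus of strict concavity of this function on $[-1,1]$ does not depend on $B_N$. Hence $\hat\lambda-\Lambda_N\to0$ in probability. ∎

### 6.4 Appendix IV: Proof of Theorem 2

Define

$$
\Psi_a(r,s)=\min_{\|T\|_2\le s}\mathbb E(S|rZ-T|-a)_+,
$$

so that $J_a(r)=\Psi_a(r,\omega(r))$. The function $\Psi_a$ is Lipschitz and nonincreasing in $s$. Scaling $T$ shows that it is nondecreasing in $r$.

**Step 1: the scalar problem.** For every $\psi$ with $|\psi|\le1$, the inequality $(|y|-a)_+\ge\psi y-a|\psi|$ and Cauchy–Schwarz give

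$$
\Psi_a(r,s)\ge r\mathbb E[SZ\psi]-s\|S\psi\|_2-a\mathbb E|\psi|. \tag{13}
$$

Put $b=a/r$, $k=s/r$ and $\tau_{b,\theta}=\min\{(|Z|-b/S)_+,\theta S\}$. If $k<\|\tau_{b,\infty}\|_2$, there is a unique $\theta\ge0$ with $\|\tau_{b,\theta}\|_2=k$. Set

$$
T=r\operatorname{sgn}(Z)\,\tau_{b,\theta},\qquad\psi=\operatorname{sgn}(Z)\,\frac{\tau_{b,\theta}}{\theta S},
$$

where $\psi=\operatorname{sgn}(Z)1_{S|Z|>b}$ if $\theta=0$. Both inequalities behind (13) are then equalities, so the pair is optimal and $\Psi_a(r,s)>0$. For larger $k$, take $\theta=\infty$ and $\psi=0$. In every case $T$ and $\psi$ are odd in $Z$.

**Step 2: a monotonicity inequality.** Choose $b_0\in(0,1]$ and $\bar\theta<\infty$ with $\|\tau_{b_0,\bar\theta}\|_2>\kappa$. For $(b,k)\in[0,b_0]\times[0,\kappa]$ we then have $\theta<\bar\theta$, and

$$
c(b,k)=\mathbb E[SZ\psi]/\|S\psi\|_2
$$

is continuous. For $k>0$ it equals $\mathbb E[|Z|\tau]/k$, where $\tau=\tau_{b,\theta}$.

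Fix $k>0$, and let a dot denote the derivative in $b$. Define

$$
\Omega_1=\{0<|Z|-b/S<\theta S\},\qquad\Omega_2=\{|Z|-b/S>\theta S\}.
$$

Then $\dot\tau=-S^{-1}1_{\Omega_1}+\dot\theta S1_{\Omega_2}$ almost surely. Differentiation under the expectation is justified because $\tau$ is Lipschitz in $(b,\theta)$ with constant $S+S^{-1}$. The constraint $\mathbb E[\tau\dot\tau]=0$ gives

$$
\dot\theta=\frac{\mathbb E[\tau S^{-1}1_{\Omega_1}]}{\theta\,\mathbb E[S^21_{\Omega_2}]}\ge\theta\,\frac{\mathbb E[S\phi(\bar\theta S+1/S)]}{\mathbb ES^2}.
$$

Using the constraint again, and $\Pr(\Omega_1\mid S)\le\theta S$, we obtain

$$
\begin{aligned}
k\dot c=\mathbb E[(|Z|-\tau)\dot\tau]
&=-b\,\mathbb E[S^{-2}1_{\Omega_1}]+\dot\theta\,\mathbb E[S(|Z|-\theta S)1_{\Omega_2}]\\
&\ge\theta\,(C_1-b\,\mathbb ES^{-1}),
\end{aligned}
$$

where

$$
C_1=\frac{\mathbb E[S\phi(\bar\theta S+1/S)]\;\mathbb E[S(|Z|-\bar\theta S-1/S)_+]}{\mathbb ES^2}>0.
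$$

Let $a_0=\min\{b_0,C_1/(2\mathbb ES^{-1})\}$. Since $k\le\theta\|S\|_2$, integration gives

$$
c(b,k)\ge c(0,k)+\frac{C_1b}{2\|S\|_2},\qquad0\le b\le a_0,\quad0\le k\le\kappa. \tag{14}
$$

The case $k=0$ follows by continuity.

**Step 3: the minimizers.** Let $a\le a_0$. The function $J_a$ is continuous and satisfies $J_a(r)\ge r\Psi_0(1,\kappa)-a$, so it has a minimizer. Put $c_a(r)=c(a/r,\omega(r)/r)$, and let $\psi_r$ be the optimal $\psi$ at $(r,\omega(r))$. By (13),

$$
J_a(r')-J_a(r)\ge\|S\psi_r\|_2\,\{c_a(r)(r'-r)-\omega(r')+\omega(r)\}. \tag{15}
$$

Thus $r$ minimizes $J_a$ if $c_a(r)$ is a supergradient of $\omega$ at $r$, relative to $[1,\infty)$. Conversely, let $r$ be a minimizer. Exchanging $r$ and $r'$ in (15) gives $\omega(r')-\omega(r)\le c_a(r')(r'-r)$. Letting $r'\to r$ shows that $c_a(r)$ is a supergradient.

Suppose that $r<r'$ are both minimizers. Then $\omega(r')>0$, because $\mathbb E(r|Y|-a)_+$ is strictly increasing in $r$. Equality holds in (15), and the equality case of Cauchy–Schwarz in (13) makes $\psi_r$ proportional to $\psi_{r'}$. Both have supremum norm one, so they coincide. Hence $(b,\theta)$, and then $k$, agree at the two points. By homogeneity, $J_a(r)/r=J_a(r')/r'>0$, a contradiction. The minimizer $r_a$ is therefore unique.

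For $a>0$, (14) gives $c_a(r_0)>c_0(r_0)$, and $c_0(r_0)$ is a supergradient at $r_0$. By (15), $J_a(r')>J_a(r_0)$ for all $r'>r_0$. Hence $r_a\le r_0$. If $r_0>1$ and $\omega$ is differentiable there, then $c_a(r_0)$ is not a supergradient, so $r_a<r_0$.

**Step 4: the auxiliary problem.** We use the convex Gaussian min-max theorem [17]. For compact sets and continuous $f$, let

$$
P=\min_w\max_\nu\{\nu^T\mathbf Zw-f(\nu)\},\qquad A=\min_w\max_\nu\{\|w\|\nu^Tz'-\|\nu\|g^Tw-f(\nu)\},
$$

where $\mathbf Z,z',g$ have independent standard normal entries. Then $\Pr(P<c)\le2\Pr(A\le c)$ for every $c$. If both sets and $f$ are convex, then also $\Pr(P>c)\le2\Pr(A\ge c)$.

Condition on the $S_i$, and put

$$
\mathcal F(y)=\max_\pm\frac1N\sum_i\Big|S_iy_i-\frac1N\sum_jS_jy_j\mp a\Big|.
$$

Then $F(w)=\mathcal F(\mathbf Zw)+o_P(1)$ uniformly in $w$. Take for $f$ the conjugate of the polyhedral function $\mathcal F$. It is continuous on its domain, which is a polytope. The inner maximum in $A$ is $H_N(\|w\|,g^Tw/\sqrt N)$, where

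$$
H_N(r,s)=\max_\nu\{r\nu^Tz'-\sqrt Ns\|\nu\|-f(\nu)\}.
$$

This function is nonincreasing in $s$. It is $O_P(1)$-Lipschitz, since $\mathcal F$ is $O_P(N^{-1/2})$-Lipschitz. For $s\ge0$, the minimax theorem gives

$$
H_N(r,s)=\min_{\|T\|\le\sqrt Ns}\mathcal F(rz'-T).
$$

Evaluate the optimal pair of Step 1 at $(S_i,z_i')$ to obtain $T_i$ and $\psi_i$. Note that $\frac12(|y-a|+|y+a|)=a+(|y|-a)_+$. Oddness of $T$ and the law of large numbers give $H_N(r,s)\le a+\Psi_a(r,s)+o_P(1)$.

For the reverse bound, let $\bar\psi$ be the mean of the $\psi_i$, which tends to zero. Then

$$
\mathcal F(y)\ge a+\frac1N\sum_i\{(\psi_i-\bar\psi)S_iy_i-a|\psi_i|\}.
$$

Cauchy–Schwarz and equality in (13) give $H_N(r,s)\ge a+\Psi_a(r,s)-o_P(1)$. Hence $H_N\to a+\Psi_a$ in probability, uniformly on compact subsets of $[1,\infty)\times[0,\infty)$.

**Step 5: convergence of the risk.** Fix $\bar r=r_a+1$. For each $r>1$, Gaussian concentration shows that

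$$
\max\{g^Tw/\sqrt N:w\in K,\ \|w\|\le r\}\to\omega(r)
$$

in probability. Use the maximizing $w$ in $A$, and let $r\downarrow r_a$. Monotonicity of $\Psi_a$ in $r$ and the convex half of the comparison theorem give

$$
\min\{F(w):w\in K,\ \|w\|\le\bar r\}\le a+J_a(r_a)+o_P(1).
$$

A finite grid of radii and continuity of $\omega$ give $g^Tw/\sqrt N\le\omega(\|w\|)+o_P(1)$, uniformly on this set. Fix $\eta\in(0,1)$. By the other half of the comparison theorem, the minimum of $F$ over the part where $|\|w\|-r_a|\ge\eta$ is at least

$$
a+\min\{J_a(r):1\le r\le\bar r,\ |r-r_a|\ge\eta\}-o_P(1).
$$

This exceeds the preceding upper bound with probability tending to one. The excluded part contains all feasible points of norm $\bar r$, so convexity also excludes minimizers with $\|w\|>\bar r$. Therefore $\|\hat w\|\to r_a$ in probability. ∎

### 6.5 Appendix V: Proof of Proposition 3

Put $\ell(w)=(\hat\mu^Tx-\rho)/\sigma_*$. By [5, Eq. (28)], the model with the target minimizes

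$$
\tilde F(w)=\max\Big\{F_1(w),\ \frac1N\sum_i\big|y_i(w)-\bar y(w)+\min(\varepsilon/\sigma_*,\ell(w))\big|\Big\}
$$

over $w\in K$ with $\ell(w)\ge-\varepsilon/\sigma_*$. On this set $F_1\le\tilde F\le F$, by convexity in the shift.

The point $w^*$ is feasible with probability tending to one. By (4) and (9), a minimizer of $\tilde F$ then minimizes $F_1$ up to $O_P(\Delta')$, where $\Delta'=\Delta+N^{-1/2}$. Lemma 2, applied with $\Delta'$, shows that its loss is $O_P(\Delta')$. The same holds for minimizers of $F$, of $F_1$, and of the classic objective without a target.

At all these points, $|\mu^T(x-x^*)|/\sigma_*\le\|\Sigma^{-1/2}\mu\|\|u\|=o_P(1)$. Moreover, (6) gives $\frac1N\sum_i|y_i(w)-Y_i|=o_P(1)$. Hence $\ell(w)\to\ell>0$, and the target is slack for classic MAD.

If $\ell>a$, then $\tilde F=F$ at the minimizers of both functions, with probability tending to one. A minimizer of $\tilde F$ therefore minimizes $F$.

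If $\ell<a$, consider a minimizer of $F_1$. The two entries of $\tilde F$ converge there to $\mathbb E|Y-a|$ and $\mathbb E|Y+\ell|$, and the first is strictly larger. With probability tending to one, $\min\tilde F=\min_KF_1$, so every minimizer of $\tilde F$ minimizes $F_1$. Lemmas 1 and 2 give the level $t_1$. ∎

### 6.6 Appendix VI: Proof of Corollary 1

In both markets $x^*=e/m$ and $L=\|x-x^*\|^2/(2\sigma_*^2)$. Fix $t>0$ and put $\tau=t\sigma_*/\sqrt N$. The benchmark portfolio $x(t)$ is the projection onto the simplex of $y=x^*+\tau(g-\bar ge)$, where $\bar g=e^Tg/m$. Moreover,

$$
2\sigma_*^2V(tg/\sqrt N)=\|y-x^*\|^2-\|y-x(t)\|^2 .
$$

Write $A_k(\theta)=\mathbb E(Z-\theta)_+^k$.

**Part (a) and the first claim of (c).** Here $m\tau\to0$. The negative part $y_-$ of $y$ satisfies

$$
\mathbb E\|y_-\|^2\le m\tau^2A_2(1/(m\tau))=o(m\tau^2).
$$

The feasible point $y_+/e^Ty_+$ lies within $\|y_-\|(1+\sqrt m\|y\|)=o_P(\tau\sqrt m)$ of $y$. Thus $R_N(t)$ and $V(tg/\sqrt N)$ both equal $(1+o_P(1))t^2m/(2N)$. With $d_N\le m-1$ and Fatou's lemma, this gives $d_N(t)\sim m$.

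In particular, $\delta=o(m/N)$. By monotonicity, the convergence of $NR_N(t)/m$ is uniform for bounded $t$. Theorem 1 now yields the claims. In its case (iii), $v(t)=ct^2/2$ and $\Lambda_N=[hB_N/(cs_1^2)]_1$.

**The second claim of (c).** Now $\sigma_*\to1$, $\tau\to0$ and $m\tau\to\infty$. We have $x_j(t)=\tau(g_j-\hat\theta)_+$, where $\sum_j(g_j-\hat\theta)_+=1/\tau$.

Fix $\eta\in(0,1)$ and define $\theta_\pm$ by $m\tau A_1(\theta_\pm)=1\mp\eta$. Since $A_k(\theta)\sim k!\phi(\theta)/\theta^{k+1}$ as $\theta\to\infty$, both $\theta_\pm$ are asymptotic to $\vartheta=\sqrt{2\log(m/\sqrt N)}$. For $k=1,2$, the sums $\sum_j(g_j-\theta_\pm)_+^k$ have relative variance at most $A_{2k}/(mA_k^2)=O(\tau/\vartheta)\to0$.

Hence $\theta_-\le\hat\theta\le\theta_+$ with probability tending to one. Letting $\eta\downarrow0$ gives $\|x(t)\|^2=(2+o_P(1))\tau/\vartheta$. As $1/m=o(\tau/\vartheta)$,

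$$
R_N(t)=(1+o_P(1))\frac{t}{\vartheta\sqrt N}.
$$

Since $g^Tx(t)\ge\hat\theta$, we have $\sqrt NV(tg/\sqrt N)\to\infty$ in probability, and so $\sqrt Nv_N(t)\to\infty$. Also $v_N(t)\le t\sqrt{2\log m/N}$. This gives $\delta=O((\log N/N)^{11/20})=o(1/(\vartheta\sqrt N))$. Theorem 1(ii) proves the claim.

**Part (b).** Here $K=\{w\ge0:e^Tw=\sqrt m\}$. Thus $\omega_N(r)\le r\sqrt{m/(2N)}$, and the width bound holds for large $N$. By duality, the maximum defining $\omega_N(r)$ equals

$$
\inf_\theta\{\theta\sqrt m+r\|(g-\theta e)_+\|\}.
$$

For $r>1$, the function $\theta+r\sqrt{A_2(\theta)}$ is strictly convex and coercive. The law of large numbers, convexity and Gaussian concentration therefore give

$$
\omega(r)=\sqrt\gamma\,\min_\theta\{\theta+r\sqrt{A_2(\theta)}\}.
$$

The minimizer $\theta_r$ is unique, so $\omega$ is differentiable on $(1,\infty)$, with $\omega'(r)=\sqrt{\gamma A_2(\theta_r)}$. The first-order condition gives $r^{-2}=A_1(\theta_r)^2/A_2(\theta_r)\le\Phi(-\theta_r)$. As $r\downarrow1$, it follows that $\theta_r\to-\infty$ and $\omega'(r)\to\infty$. Thus $\omega$ has no supergradient at $1$, and $r_0>1$ by Step 3 of Appendix IV. By Theorem 2,

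$$
L_\varepsilon/L_0\to(r_a^2-1)/(r_0^2-1)<1
$$

in probability for $0<a\le a_0$. ∎
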